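# GMRES CONVERGENCE FOR A JORDAN BLOCK AT EVERY STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_k$ be the $k$th ideal GMRES approximation of an $n$ by $n$ Jordan block with eigenvalue $\lambda$, where $1\le k<n$. For $|\lambda|\ge1$, Tichý and Liesen expressed $|\lambda|^{-k}/\Phi_k$ as a sum of $n/(n-k)$ explicit terms, provided that $n-k$ divides $n$. We show that for $|\lambda|\ge 1$ the same sum, with a fractional last term, gives this quantity at every step with an error of at most $6/m^2$, where $m=\lfloor n/(n-k)\rfloor$. The order $m^{-2}$ of this uniform bound is optimal, and the error vanishes only in the divisible case. For $0<|\lambda|\le1$ we determine $1/\Phi_k$ up to $O(|\lambda|^n)$, uniformly in $n$ and $k$. In the divisible case we find all $\lambda$ for which the formula of Tichý and Liesen is exact. All estimates also hold for worst-case GMRES. Finally, we obtain the asymptotics of the radii of the polynomial numerical hulls as $k/n\to1$, and of the largest factor lost by the convergence bound based on them.

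**Key words.** GMRES convergence, ideal GMRES, Jordan block, polynomial numerical hull, Landau constants.

## 1. Introduction

When GMRES [11] is applied to a linear system with a nonsingular matrix $\mathbf A$, its $k$th residual norm is the minimum of $\|p(\mathbf A)r_0\|$ over $p\in\pi_k$. Here $r_0$ is the initial residual, the norm is Euclidean, and $\pi_k$ consists of the polynomials of degree at most $k$ with $p(0)=1$. Two quantities that do not depend on $r_0$ are the *worst-case* and the *ideal GMRES approximation* [5],

$$\Psi_k=\max_{\|r_0\|=1}\min_{p\in\pi_k}\|p(\mathbf A)r_0\|\ \le\ \Phi_k=\min_{p\in\pi_k}\|p(\mathbf A)\|.$$

We work over $\mathbb C$. For nonnormal matrices the inequality can be strict [3], and neither side is usually known explicitly.

We consider the $n$ by $n$ Jordan block $\mathbf A=J_\lambda$ with $\lambda\ne0$, and steps $1\le k<n$. Its polynomial numerical hull of degree $k$ is the set of $z$ with $|p(z)|\le\|p(J_\lambda)\|$ for all $p$ of degree at most $k$. Faber, Greenbaum and Marshall [2] showed that this set is a disk centered at $\lambda$, whose radius $\varrho_{k,n}<1$ does not depend on $\lambda$. Greenbaum [4] deduced that

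$$\min\{1,\varrho_{k,n}^k|\lambda|^{-k}\}\le\Phi_k\le|\lambda|^{-k},\qquad \Phi_k=1\iff|\lambda|\le\varrho_{k,n}.\tag{1.1}$$

To describe more precise results, put

$$d=n-k,\qquad n=md+s\quad(0\le s<d),\qquad \alpha=s/d,\qquad T=n/d=m+\alpha,$$

and

$$c_i=4^{-i}\binom{2i}{i},\qquad t_i=c_i^2|\lambda|^{-2di},\qquad L=\sum_{i=0}^{m-1}t_i,\qquad \Lambda=L+\alpha t_m.$$

Tichý and Liesen [15, Theorems 3.4 and 5.2] proved that

$$\Psi_k=\Phi_k=|\lambda|^{-k}\Lambda^{-1}\qquad\text{if }|\lambda|\ge1\text{ and }d\text{ divides }n.\tag{1.2}$$

Their paper with Faber [16] develops this work further. For prime $n$, formula (1.2) covers only the step $k=n-1$. That step also has a history in function theory, where it amounts to bounding a partial sum of a bounded power series. The sums $\sum c_i^2$ are Landau's constants [9], Szász [14] extended Landau's method to other functionals, and $\varrho_{n-1,n}$ is the radius studied by Schur and Szegő [13].

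Our main result, Theorem 3.5, removes the divisibility assumption. For all $1\le k<n$ and $|\lambda|\ge1$,

$$0\le\Lambda-\frac{|\lambda|^{-k}}{\Phi_k}\le\min\Big\{\alpha t_m,\ \frac6{m^2}\Big\}.\tag{1.3}$$

The case $\alpha=0$ is (1.2). A comparison with divisible cases of neighboring sizes gives only an error of order $1/m$ at $|\lambda|=1$. The order $1/m^2$ requires a new residual polynomial, and it cannot be improved uniformly in $n$, $k$ and $\lambda$.

For $0<|\lambda|\le1$ and $\mu=|\lambda|^n$ we prove, with an absolute implied constant and $\log_+=\max\{\log,0\}$, that

$$\frac1{\Phi_k}=1+\frac\mu\pi\log_+\frac{\mu T}{\log(e/\mu)}+O(\mu).\tag{1.4}$$

We also identify the value of $|\lambda|$ below which (1.2) fails, a threshold observed numerically in [15, Section 3]. Finally, we show that the largest ratio over $\lambda$ between $\Phi_k$ and the lower bound in (1.1) is asymptotic to $2T/\log T$ as $T\to\infty$.

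Section 2 recasts the problem by classical Hardy space duality. This gives $\Psi_k=\Phi_k$ for $J_\lambda$, so there is only one quantity to evaluate. Section 3 proves (1.3), and Section 4 treats eigenvalues in the unit disk. Section 5 concerns the polynomial numerical hulls, and Section 6 records what remains open.

## 2. An extremal problem for power series

The matrix $J_\lambda$ is unitarily similar to a unimodular multiple of $J_{|\lambda|}$. In all lemmas and proofs we therefore take $\lambda>0$.

We write $[f]_j$ for the $j$th coefficient of a power series, with $[f]_j=0$ for $j<0$. We write $\|f\|$ for the Euclidean norm of its first $n$ coefficients. Let $S$ be the $n$ by $n$ lower shift, that is, multiplication by $z$ modulo $z^n$. Then

$$\|p(S)\|=\max_{\|u\|=\|v\|=1}\big|[puv]_{n-1}\big|=\|H(p)\|,\qquad H(p)=\big([p]_{n-1-I-I'}\big)_{I,I'=0}^{n-1}.\tag{2.1}$$

Norms in $L^p$ refer to normalized measure on the unit circle, and $H^p$ denotes the Hardy space. We use three classical facts. The first is the Carathéodory–Fejér–Schur theorem, see [12]. For the other two see [1, Chapters 2 and 8]; this use of duality goes back to [10].

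**(F1)** For every polynomial $p$, $\ \|p(S)\|=\min\{\|f\|_{L^\infty}: f\in H^\infty,\ f=p \bmod z^n\}$.

**(F2)** For every polynomial $F_0$, the norm of the functional $f\mapsto[fF_0]_{n-1}$ on $H^\infty$ equals $\min\{\|F\|_{L^1}:F\in H^1,\ F=F_0\bmod z^n\}$.

**(F3)** Every $F\in H^1$ is a product $uv$ with $u,v\in H^2$ and $\|u\|_{L^2}^2=\|v\|_{L^2}^2=\|F\|_{L^1}$.

Define

$$M=M(n,k,\lambda)=\max\{|p(\lambda)|:\ \deg p\le k,\ \|p(S)\|\le1\}.$$

Call a power series $F$ *admissible* if $[F]_{n-1-j}=\lambda^j$ for $0\le j\le k$. Equivalently, $p(\lambda)=[pF]_{n-1}$ whenever $\deg p\le k$.

**Lemma 2.1.** *We have*

$$\frac1{\Phi_k}=\frac1{\Psi_k}=M=\min_{uv\text{ admissible}}\|u\|\,\|v\|=\min_{F\in H^1\text{ admissible}}\|F\|_{L^1}.$$

*Proof.* The matrix $J_\lambda$ is unitarily similar to $\lambda I-S$. The substitution $z\mapsto\lambda-z$ turns the condition $p(0)=1$ into $p(\lambda)=1$. Hence $M=1/\Phi_k\le1/\Psi_k$.

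If $uv$ is admissible, $\deg p\le k$ and $p(\lambda)=1$, then $1=[puv]_{n-1}\le\|p(S)u\|\,\|v\|$. Thus $1/\Psi_k\le\|u\|\,\|v\|$. By (F3), each admissible $F\in H^1$ yields such a pair with $\|u\|\,\|v\|\le\|F\|_{L^1}$.

Finally, extend the functional $p(S)\mapsto p(\lambda)$ from degree at most $k$ to all polynomials in $S$, preserving its norm $M$. The extension has the form $p(S)\mapsto[pF_0]_{n-1}$ with $F_0$ admissible. By (F1) and (F2), some admissible $F\in H^1$ has $\|F\|_{L^1}\le M$. ∎

For a positive integer $d$, let

$$g(z)=\sum_{r=0}^{d-1}\lambda^{-r}z^r,\qquad g^*(z)=z^{d-1}g(1/z),\qquad\gamma=\sum_{r=0}^{d-1}\lambda^{-2r}.\tag{2.2}$$

Then $g(\lambda)=d$ and $g^*(\lambda)=\lambda^{d-1}\gamma$. Also, $g(\omega\lambda)=0$ if $\omega^d=1\ne\omega$.

The following scaling relation appears in [15, Lemma 4.2] under the hypothesis that ideal and worst-case GMRES agree for the smaller block. We give a direct proof.

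**Lemma 2.2.** *For every positive integer $d$, $M(dn,dk,\lambda)=M(n,k,\lambda^d)$. Consequently, $M(n,k,\lambda)$ depends only on $T=n/(n-k)$ and $\mu=\lambda^n$, and it is nondecreasing in $T$ for fixed $\mu$.*

*Proof.* Replacing $p(z)$ by $p(z^d)$ and $n$ by $dn$ replaces $p(S)$ by its Kronecker product with an identity matrix. This proves "$\ge$".

Conversely, let $\deg p\le dk$, and define $\tilde p$ by $[\tilde p]_j=\gamma^{-1}[pgg^*]_{dj+d-1}$. Then $\deg\tilde p\le k$ and

$$\tilde p(\lambda^d)=\frac1{\gamma d}\sum_{\omega^d=1}(\omega\lambda)^{1-d}(pgg^*)(\omega\lambda)=p(\lambda).$$

Moreover,

$$\gamma[\tilde puv]_{n-1}=[\,p\cdot g\,u(z^d)\cdot g^*v(z^d)\,]_{dn-1}.$$

The first $dn$ coefficients of $g\,u(z^d)$ and $g^*v(z^d)$ have norms $\sqrt\gamma\|u\|$ and $\sqrt\gamma\|v\|$. By (2.1), the norm of $\tilde p(S)$ in size $n$ is at most that of $p(S)$ in size $dn$. This proves "$\le$".

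To compare sizes $n$ and $n'$ with the same $\mu$, scale both problems to size $nn'$ and use monotonicity in the degree. ∎

## 3. The ideal GMRES approximation at a general step

In this section we prove (1.3). Lemma 3.1 bounds $M$ from above. The three lemmas after it construct a polynomial that nearly attains this bound.

We take $d=n-k$ in (2.2) and set

$$y=\lambda^{-d},\qquad q_i=c_iy^i,\qquad Q(\zeta)=(1-y\zeta)^{-1/2}=\sum_{i\ge0}q_i\zeta^i.$$

Thus $t_i=q_i^2$. We have $1/Q=\sum b_iy^i\zeta^i$, where $b_0=1$ and $b_i=c_i-c_{i-1}<0$ for $i\ge1$. We use the standard relations

$$\frac{c_{i-1}}{c_i}=\frac{2i}{2i-1},\qquad\sum_{l<i}c_l=2ic_i,\qquad\frac1{4i}\le c_i^2\le\frac1{\pi i}\qquad(i\ge1).\tag{3.1}$$

**Lemma 3.1.** *For all $\lambda>0$, $\lambda^{-k}M\le\Lambda$. The inequality is strict if $s>0$.*

*Proof.* Put $u_0=g\,Q(z^d)$ and $v_0=g^*Q(z^d)$. Then $u_0v_0=g^*/(1-z/\lambda)$, whose coefficient of index $\ell\ge d-1$ is $\gamma\lambda^{d-1-\ell}$. Hence $\lambda^ku_0v_0/\gamma$ is admissible. By Lemma 2.1,

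$$\lambda^{-k}M\le\frac{\|u\|^2+\|v\|^2}{2\gamma}\qquad\text{whenever }uv=u_0v_0\bmod z^n.\tag{3.2}$$

For $s=0$, take $u=u_0$ and $v=v_0$, both of squared norm $\gamma L$.

For $s>0$, put

$$\theta_1=\gamma^{-1}\sum_{r<s}\lambda^{-2r},\qquad\theta_2=\lambda^{-2(d-s)}\theta_1,\qquad\varepsilon=\frac{\theta_2-\theta_1}{\theta_1+\theta_2}.$$

Since $2md\ge n$, we may take $u=u_0(1+\varepsilon q_mz^{md})$ and $v=v_0(1-\varepsilon q_mz^{md})$. Their squared norms are $\gamma(L+(1+\varepsilon)^2\theta_1t_m)$ and $\gamma(L+(1-\varepsilon)^2\theta_2t_m)$. Therefore

$$\lambda^{-k}M\le L+\frac{2\theta_1\theta_2}{\theta_1+\theta_2}\,t_m\le L+\sqrt{\theta_1\theta_2}\,t_m.$$

For $\lambda\ne1$ we have $\sqrt{\theta_1\theta_2}=\sinh(s\log\lambda)/\sinh(d\log\lambda)<\alpha$. For $\lambda=1$ this number equals $\alpha$.

It remains to exclude equality when $\lambda=1$ and $s>0$. Here $u_0=v_0$ and $\|u_0\|^2=d\Lambda$. Suppose that $\deg p\le k$, $\|p(S)\|\le1$ and $p(1)=\Lambda$. Then $[pu_0^2]_{n-1}=\|u_0\|^2$. Equality in the Cauchy–Schwarz inequality forces the first $n$ coefficients of $pu_0$ to be those of $u_0$ in reverse order. Multiplying by $1-z$ gives

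$$\frac{p(z)}{Q(z^d)}=c_m-\sum_{i=0}^mb_iz^{n-id}\mod z^n.$$

Every exponent in the sum is congruent to $s$ modulo $d$. Hence $[p]_{md}=c_m^2\ne0$, which contradicts $k<md$. ∎

For $N\ge1$, let $P_N$ be the unique polynomial of degree less than $N$ such that

$$[P_NQ]_{N-1-i}=q_i,\qquad0\le i<N.\tag{3.3}$$

For $y=1$ it is the Taylor polynomial of Landau's extremal function. Put

$$R(\zeta)=\sum_{l=0}^mb_ly^l\zeta^l,\qquad\beta_j=\sum_{l=0}^jb_ly^l,\qquad\delta=1-y,\qquad\tau=m\delta.$$

For $\lambda\ge1$, the numbers $\beta_j$ decrease and satisfy $\beta_j\ge c_j>0$.

**Lemma 3.2.** *Let $\lambda\ge1$. Then $P_{m+1}=\zeta P_m+q_mR$ and $y^{m-1}P_m(1/y)=L$. Moreover,*

$$[P_m]_j\ge q_m\beta_j+\frac{q_m(1+\tau)\sqrt{j+1}}{2m},\qquad0\le j<m,\tag{3.4}$$

*and $\lambda^{-k}M\ge L$.*

*Proof.* Since $RQ=1\bmod\zeta^{m+1}$, the polynomial $\zeta P_m+q_mR$ satisfies (3.3) for $N=m+1$. Also, $y^{m-1}P_m(1/y)=[P_mQ^2]_{m-1}=\sum_{i<m}q_i^2=L$.

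Summation by parts gives

$$[P_m]_j=\sum_{l=0}^jb_ly^lq_{m-1-j+l}=q_m\beta_j+\sum_{l=0}^j\beta_l\,(q_{m-1-j+l}-q_{m-j+l}).$$

For $1\le i\le m$ we have $q_{i-1}/q_i\ge(1+\frac1{2m})(1+\delta)$, so $q_{i-1}-q_i\ge q_m(1+\tau)/(2m)$. By (3.1), $\sum_{l\le j}\beta_l\ge2(j+1)c_{j+1}\ge\sqrt{j+1}$. This proves (3.4).

The $m$ by $m$ Hankel matrix of $P_m$ is therefore symmetric and nonnegative. By (3.3) it fixes the positive vector $(q_i)_{i<m}$, so its norm is one. The polynomial $p=z^sP_m(z^d)$ has degree at most $k$. Its matrix $H(p)$ is the Kronecker product of that Hankel matrix with the backward identity of order $d$, padded with zeros. Hence $\|p(S)\|=1$, while $p(\lambda)=\lambda^kL$. ∎

To gain the term $\alpha t_m$, we use the exponents $jd$ as well as $jd+s$. We bound the norm by a known geometric-mean form of Schur's test, cf. [8]. The weights are linear in the residue modulo $d$. They are suggested by Hecke's observation [7] that the centered indicator of an arc of length $\alpha$ is a difference of two sawtooth functions.

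In the next two lemmas, subscripts on $A$, $B$, $W$ denote coefficients.

**Lemma 3.3.** *Let $\lambda\ge1$ and $s>0$. Let $A,B,W$ be polynomials of degree less than $m$ with nonnegative coefficients and $W_{m-1}=0$. Suppose that there are numbers $V_j$ with*

$$\max\{W_{j-1},W_j\}\le V_j\le A_j,\qquad W_j\le B_j\qquad(0\le j<m),\tag{3.5}$$

*and that, coefficientwise,*

$$A+B-\alpha W=P_m,\qquad A+\zeta B+(1-\alpha)\zeta W\le P_{m+1}.\tag{3.6}$$

*Then the polynomial*

$$p(z)=\sum_{j=0}^{m-1}\Big(\sqrt{A_j^2-V_j^2}+z^s\sqrt{B_j^2-W_j^2}\Big)z^{jd}$$

*has degree at most $k$ and satisfies $\|p(S)\|\le1$.*

*Proof.* The degree is at most $(m-1)d+s=k$. Write the indices of $H=H(p)$ as $I=id+r$ and $I'=i'd+r'$ with $0\le r,r'<d$. Put $j=m-1-i-i'$, so that

$$n-1-I-I'=jd+(d+s-1-r-r').$$

Define a matrix $K$ by

$$K_{II'}=\begin{cases}B_j-\frac{r-r'}d\,W_j,&r+r'=d-1,\\[2pt] A_{j+1}+\frac{r-r'}d\,W_j,&r+r'=s-1,\\[2pt] A_j+\frac{r-r'}d\,W_j,&r+r'=d+s-1,\\[2pt]0,&\text{otherwise.}\end{cases}$$

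The first three cases contain all nonzero entries of $H$. By (3.5) and $W_{m-1}=0$, the matrix $K$ is nonnegative and $H_{II'}^2\le K_{II'}K_{I'I}$.

Let $w_I=q_i$. We claim that $Kw\le w$. The formula for $K_{II'}$ gives zero when $I+I'\ge n$, so we may sum a row over all $i'\ge0$.

If $r<s$, only the first two cases occur. The multipliers of $W_j$ add up to

$$\frac{-(2r-d+1)+(2r-s+1)}d=1-\alpha.$$

By (3.6) and (3.3),

$$(Kw)_I=\big[(A+\zeta B+(1-\alpha)\zeta W)Q\big]_{m-i}\le[P_{m+1}Q]_{m-i}=q_i.$$

If $r\ge s$, then $i<m$ and only the first and third cases occur. The multipliers add up to $-\alpha$, so

$$(Kw)_I=\big[(A+B-\alpha W)Q\big]_{m-1-i}=q_i.$$

This proves the claim.

For any real vector $\xi$,

$$2H_{II'}|\xi_I\xi_{I'}|\le K_{II'}\frac{w_{I'}}{w_I}\xi_I^2+K_{I'I}\frac{w_I}{w_{I'}}\xi_{I'}^2.$$

Summing over $I,I'$ yields $|\xi^TH\xi|\le\|\xi\|^2$. Since $H$ is real symmetric, $\|H\|\le1$. ∎

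**Lemma 3.4.** *If $\lambda\ge1$ and $s>0$, then $\lambda^{-k}M\ge\Lambda-6/m^2$.*

*Proof.* Put

$$\kappa=q_m\beta_m,\qquad D=(m+1)(m+2),\qquad h_j=\frac{(m+2-j)(m+1-j)}D.$$

By (3.1), $\sum_{l=1}^ml|b_l|=\sum_{j<m}(c_j-c_m)=mc_m$. Since $1-y^l\le l\delta$, it follows that $\beta_m\le c_m(1+\tau)$. Using $y^m\le e^{-\tau}$, we get

$$\kappa\le q_mc_m(1+\tau)\le\frac{(1+\tau)e^{-\tau}}{\pi m}\le\frac1{\pi m}.\tag{3.7}$$

For $0\le j<m$ define

$$A_j=q_m(\beta_j-\beta_m)+\kappa h_j,\qquad V_j=\kappa(h_{j-1}-h_j)=\frac{2\kappa(m+2-j)}D.$$

Let $W_j=V_{j+1}$ for $0\le j\le m-2$, let all other $W_j$ vanish, and put $B=P_m-A+\alpha W$.

We first verify the hypotheses of Lemma 3.3. We have $A_0=q_m$, and comparison of the remaining coefficients shows that

$$(1-\zeta)A+\zeta W=q_mR-\kappa h_{m-1}\zeta^m.\tag{3.8}$$

By Lemma 3.2,

$$A+\zeta B+(1-\alpha)\zeta W=\zeta P_m+(1-\zeta)A+\zeta W=P_{m+1}-\kappa h_{m-1}\zeta^m.$$

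Thus (3.6) holds. Next, for $0\le j<m$,

$$A_j\ge\kappa h_j=\tfrac12(m+1-j)V_j\ge V_j\ge\max\{W_{j-1},W_j\}.\tag{3.9}$$

Since $h_j\le1$, we also have $A_j\le q_m\beta_j$. Hence (3.4), (3.7) and (3.1) give

$$B_j\ge\frac{\kappa\sqrt{j+1}}{2mc_m}\ge\frac\kappa2\sqrt{\frac{\pi(j+1)}m}\ge\frac{2\kappa}{m+2}\ge W_j,\tag{3.10}$$

where we used $m+2\ge2\sqrt{2m}$. This establishes (3.5). The polynomial $p$ of Lemma 3.3 therefore satisfies $p(\lambda)\le M$.

We next evaluate $\bar p=A(z^d)+z^sB(z^d)$ at $\lambda$. Put $a=y^{m-1}A(1/y)$. Since $R(1/y)=c_m$, identity (3.8) at $\zeta=1/y$ gives

$$y^{m-1}W(1/y)=\delta a+t_m-\kappa h_{m-1}.$$

Using $\lambda^{-k}=y^{m-1+\alpha}$ and Lemma 3.2, we obtain

$$\lambda^{-k}\bar p(\lambda)=\Lambda-\alpha\kappa h_{m-1}-(1-\alpha\delta-y^\alpha)\,a.\tag{3.11}$$

The binomial series shows that $0\le1-\alpha\delta-(1-\delta)^\alpha\le\delta^2$. Since $\beta_j-\beta_m\le c_j-c_m$,

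$$0\le a\le A(1)\le mq_mc_m+m\kappa\le\frac{(2+\tau)e^{-\tau}}\pi.$$

The last term subtracted in (3.11) is thus at most

$$\frac{(2\tau^2+\tau^3)e^{-\tau}}{\pi m^2}\le\frac{8e^{-2}+27e^{-3}}{\pi m^2}<\frac1{m^2}.$$

Finally, we pass from $\bar p$ to $p$. We have $\lambda^{\ell-k}\le1$ for $\ell\le k$, and $x-\sqrt{x^2-v^2}\le v^2/x$ for $0\le v\le x$, $x>0$. By (3.9), (3.10) and $\sum_{j<m}(j+1)^{-1/2}\le2\sqrt m$,

$$\lambda^{-k}\big(\bar p(\lambda)-p(\lambda)\big)\le\sum_{j<m}\frac{V_j^2}{A_j}+\sum_{j<m}\frac{W_j^2}{B_j}\le\frac{6m\kappa}D+\frac{16\kappa}{\sqrt\pi\,m}.$$

Since $h_{m-1}=6/D$, these estimates and (3.7) yield

$$\Lambda-\lambda^{-k}p(\lambda)\le\frac1{m^2}+\frac{6\kappa}{m+2}+\frac{16\kappa}{\sqrt\pi\,m}\le\Big(1+\frac6\pi+\frac{16}{\pi^{3/2}}\Big)\frac1{m^2}<\frac6{m^2}.\qquad∎$$

These lemmas combine to give the main result.

**Theorem 3.5.** *For an $n$ by $n$ Jordan block with $|\lambda|\ge1$ and every step $1\le k<n$,*

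$$0\le\Lambda-\frac{|\lambda|^{-k}}{\Phi_k}\le\min\Big\{\alpha t_m,\ \frac6{m^2}\Big\}.$$

*The left inequality is an equality if and only if $n-k$ divides $n$. In particular,*

$$\frac{|\lambda|^{-k}}\Lambda\le\Psi_k=\Phi_k\le\Big(1+24\Big(1-\frac kn\Big)^2\Big)\frac{|\lambda|^{-k}}\Lambda.$$

*Proof.* By Lemma 2.1, $1/\Phi_k=1/\Psi_k=M$. Lemmas 3.1 and 3.2 give $L\le\lambda^{-k}M\le\Lambda$ and the assertion about equality. Lemma 3.4 gives the bound $6/m^2$. The last display follows from $\lambda^{-k}M\ge1$ and $m\ge T/2$. ∎

The next result shows that $6/m^2$ cannot be replaced by any bound that is $o(m^{-2})$.

**Theorem 3.6.** *For $m\ge1$, $n=2m+1$, $k=n-2$ and $\lambda=2m/(2m-1)$,*

$$\Lambda-\frac{\lambda^{-k}}{\Phi_k}\ge\frac1{2304\,m^2}.$$

*Proof.* Put $x=1/\lambda=1-1/(2m)$. Then $g=1+xz$, $g^*=x+z$, $\gamma=1+x^2$, and $\|u_0\|^2+\|v_0\|^2=2\gamma\Lambda$. For real $\varepsilon$ let

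$$\chi=\sum_{j=m+1}^{2m}(-1)^j\frac{j-m}m\,z^j,\qquad u=u_0+\varepsilon g\chi,\qquad v=v_0-\varepsilon g^*\chi.$$

Since $\chi^2=0\bmod z^n$, inequality (3.2) applies.

On the unit circle $|g|=|g^*|$, so the $L^2$ inner products $\langle u_0,g\chi\rangle$ and $\langle v_0,g^*\chi\rangle$ are equal. Truncation to $n$ coefficients removes only their terms of index $2m+1$. These are $x^2q_m$ and $q_m$, respectively.

After truncation, each of $g\chi$ and $g^*\chi$ has at most $m$ nonzero coefficients, of modulus at most $3/(2m)$. Hence

$$\|u\|^2+\|v\|^2\le2\gamma\Lambda+2\varepsilon(1-x^2)q_m+\frac{9\varepsilon^2}{2m}.$$

Minimize over $\varepsilon$ and use $(1-x^2)^2\ge\gamma/(4m^2)$. This gives $\lambda^{-k}M\le\Lambda-t_m/(36m)$. Finally, $t_m=c_m^2x^{4m}\ge1/(64m)$. ∎

## 4. Eigenvalues in the unit disk

We first determine how far (1.2) extends into the unit disk. Let $C_m(z)=\sum_{i<m}c_iz^i$. For $m\ge2$, let $\sigma_m$ be the smallest modulus of a zero of $C_m$. The Eneström–Kakeya theorem gives

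$$\sigma_m\ge\min_{1\le i<m}\frac{c_{i-1}}{c_i}=\frac{2m-2}{2m-3}>1.$$

The sufficiency part of the following result is the argument of Landau and Szász.

**Theorem 4.1.** *Suppose that $d=n-k$ divides $n$, and let $\lambda\ne0$. Then $\Phi_k=|\lambda|^{-k}\Lambda^{-1}$ if and only if $|\lambda|^d\ge1/\sigma_m$.*

*Proof.* By Lemma 2.2 we may assume that $d=1$ and $n=m$. Put $q(z)=C_m(z/\lambda)$ and $q^*(z)=z^{m-1}q(1/z)$. Then $\|q\|^2=\Lambda$, and $\lambda^{-k}p(\lambda)=[pq^2]_{m-1}$ for $\deg p<m$.

By the Cauchy–Schwarz inequality and (F1), the formula holds exactly when some $f$ in the unit ball of $H^\infty$ satisfies $fq=q^*\bmod z^m$. Since $\|fq\|_{L^2}\le\|q^*\|_{L^2}$, this congruence forces $fq=q^*$. As $|q^*|=|q|$ on the circle, the formula holds exactly when $q^*/q$ has no pole in the open unit disk. This is the case if $\lambda\sigma_m\ge1$.

If $\lambda\sigma_m<1$, then $q$ has a zero $z_0$ with $0<|z_0|<1$. Suppose that $z_0$ is not a pole. Then $q^*(z_0)=0$, and so $q(1/\bar z_0)=0$. Thus $C_m$ has two distinct zeros on one ray from the origin, and this ray is not the positive real axis. By (3.1),

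$$\big((1-z)^{1/2}C_m(z)\big)'=-mc_mz^{m-1}(1-z)^{-1/2},$$

with principal branches. The integral of the right side along the segment joining the two zeros must therefore vanish. This is impossible, because $z^{m-1}dz$ has constant argument there and $\operatorname{Re}(1-z)^{-1/2}>0$. ∎

The next estimate holds on both sides of this threshold and needs no divisibility assumption.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $1\le k<n$ and $0<|\lambda|\le1$,*

$$\Big|\frac1{\Phi_k}-1-\frac\mu\pi\log_+X\Big|\le C\mu,\qquad\text{where}\quad\mu=|\lambda|^n,\quad X=\frac{\mu T}{\log(e/\mu)}.$$

*Proof.* By Lemma 2.2, $M$ lies between its values at $\lfloor T\rfloor$ and $\lceil T\rceil$ with the same $\mu$. For $T<2$, use $M\ge1$ as the lower bound instead. Rounding $T$ changes $\log_+X$ by at most $\log2$. We may therefore assume that $k=n-1$ and $T=n$. We use Landau's estimate $\sum_{i<N}c_i^2=\pi^{-1}\log N+O(1)$, which follows from Stirling's formula.

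We begin with the upper bound for $M$. If $\mu\ge1/2$, then $\lambda^{-1}\le1+1/n$ and $\lambda^{-2i}\le1+3i/n$ for $i<n$. Lemma 3.1 gives

$$M\le\lambda^{n-1}\sum_{i<n}c_i^2\lambda^{-2i}\le\frac\mu\pi\log n+O(1),$$

which suffices.

Let $\mu<1/2$. For $|z|=1$ and $0\le\nu\le\lambda$, put

$$\Pi(z)=\frac{1-\lambda^2}{|1-\lambda z|^2}=\sum_{j\in\mathbb Z}\lambda^{|j|}z^j,\qquad a_\nu(z)=\frac{\mu z^n}{1-\nu z}.$$

Writing $F=z^{n-1}\overline G$ in Lemma 2.1, we have

$$M=\min\{\|G\|_{L^1}:\ \widehat G(j)=\lambda^j\ (0\le j<n),\ \ \widehat G(j)=0\ (j\ge n)\}.\tag{4.1}$$

Choose $\nu=\max\{0,\lambda-(1-\lambda)/(2\mu)\}$. The ratio $|1-\lambda z|/|1-\nu z|$ is largest at $z=-1$, so it is at most $1+\lambda$. Therefore

$$2|a_\lambda-a_\nu|=\frac{2\mu(\lambda-\nu)}{|1-\lambda z|\,|1-\nu z|}\le\Pi.$$

The function $G_0=\Pi-2\operatorname{Re}(a_\lambda-a_\nu)$ is thus nonnegative with mean one. The function $G=G_0-a_\nu$ satisfies the constraints in (4.1). By Parseval's identity for $(1-\nu z)^{-1/2}$ and (3.1),

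$$M\le1+\mu\sum_{i\ge0}c_i^2\nu^{2i}\le1+\mu+\frac\mu\pi\log\frac1{1-\nu}\le1+\mu+\frac\mu\pi\log_+\frac{2\mu}{1-\lambda}.$$

Since $1/(1-\lambda)\le1+n/\log(1/\mu)$, we have $2\mu/(1-\lambda)\le1+5X$. This proves the upper bound.

For the lower bound, put $N=\lfloor X/2\rfloor\le n/2$. If $N=0$, then $M\ge1$ suffices. Otherwise define

$$\phi(z)=\Big(\frac1N\sum_{j<N}z^j\Big)^2,\qquad f_N(z)=\frac{z^{N-1}C_N(1/z)}{C_N(z)},$$

$$f=\phi+z^{n-N}f_N-z^{n-2N+1}\phi f_N.$$

These functions are analytic on the closed disk. On the circle, $|f_N|=1$ and $z^{1-N}\phi=|\phi|\le1$. Hence $f=\phi+z^{n-N}(1-|\phi|)f_N$ has modulus at most one there. By (F1), the Taylor polynomial $p$ of $f$ of degree $n-1$ satisfies $p(\lambda)\le M$.

We estimate the contributions of the three terms of $f$ to $p(\lambda)$, using $2N\log(1/\lambda)\le\mu\le1$.

- The first is $\phi(\lambda)\ge\lambda^{2N}\ge1-\mu$.
- The first $N$ coefficients of $f_N$ are those of $P_N$ for $y=1$. By Lemma 3.2 they are nonnegative with sum $\sum_{i<N}c_i^2$. The second contribution is thus at least $\mu\sum_{i<N}c_i^2$.
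- The third involves $2N-1$ coefficients of $\phi f_N$, each of modulus at most $\|\phi\|_{L^1}=1/N$. Its modulus is at most $2\lambda^{n-2N}\le2e\mu$.

Consequently, $M\ge1+\mu\big(\sum_{i<N}c_i^2-1-2e\big)$. Since $N\ge X/4$, the lower bound follows. ∎

We have $0\le\log T-\log_+X\le2\log(e/\mu)$. Moreover, $\mu\log(e/\mu)=o(1+\mu\log T)$ uniformly in $\mu$ as $T\to\infty$, as one sees by treating $\mu\le1/\log T$ and $\mu>1/\log T$ separately. Theorem 4.2 therefore implies

$$\Phi_k=\frac{1+o(1)}{1+\pi^{-1}|\lambda|^n\log\frac n{n-k}}\qquad\text{as }k/n\to1,\text{ uniformly for }0<|\lambda|\le1.$$

## 5. Polynomial numerical hulls and the tightness of their bound

Let $r_N\in(0,1)$ be the root of $2r^N+r=1$. The case $k=n-1$ of the next theorem goes back to [13] and [2], and [15] reduces the case $d\mid n$ to it.

**Theorem 5.1.** *The number $\varrho_{k,n}^n$ depends only on $T=n/(n-k)$ and is nonincreasing in $T$. If $N\ge2$ is even and $N\le T\le N+2$, then*

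$$r_{N+2}^{N+2}\le\varrho_{k,n}^n\le r_N^N.$$

*If $\omega>0$ solves $\omega e^\omega=2T$, then, uniformly for $T\ge2$,*

$$\varrho_{k,n}^n=\frac\omega{2T}\Big(1+O\Big(\frac{\log T}T\Big)\Big)\tag{5.1}$$

*and*

$$\sup_{\lambda\ne0}\frac{\Phi_k}{\min\{1,\varrho_{k,n}^k|\lambda|^{-k}\}}=\varrho_{k,n}^{-k}=\frac{2T}\omega\Big(1+O\Big(\frac{\log T}T\Big)\Big).\tag{5.2}$$

*Proof.* By (1.1), $M=1$ exactly when $\mu\le\varrho_{k,n}^n$. The first assertion thus follows from Lemma 2.2.

For the two-sided bound it now suffices to check that $\varrho_{N-1,N}=r_N$ for even $N$. Apply (4.1), which holds for all $\lambda>0$, with $n=N$ and $\lambda<1$. Every competitor has mean one, so $M=1$ exactly when some competitor is nonnegative. The only real competitor is $\Pi-2\operatorname{Re}a_\lambda$. If $2\lambda^N\le1-\lambda$, it is nonnegative because $2|a_\lambda|\le\Pi$. Its value at $z=-1$ shows that this condition is also necessary.

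Write $r_N^N=e^{-\ell}$, so that $2e^{-\ell}=1-e^{-\ell/N}$. The inequalities $t/(1+t)\le1-e^{-t}\le t$ give

$$2N\le\ell e^\ell\le2(N+\ell).$$

Hence $\ell=O(\log N)$ and $\ell+\log\ell=\log(2N)+O(\log N/N)$. The function $t+\log t$ has derivative greater than one. It follows that $\ell=\omega+O(\log T/T)$ whenever $|N-T|\le2$. Since $e^{-\omega}=\omega/(2T)$, this proves (5.1).

By (1.1), the supremum in (5.2) is at most $\varrho_{k,n}^{-k}$. By Theorem 3.5, $|\lambda|^k\Phi_k\to1$ as $|\lambda|\to\infty$, so equality holds. Finally, insert (5.1) into $\varrho_{k,n}^{k}=(\varrho_{k,n}^n)^{1-1/T}$. ∎

For $T\le2$ we have $\varrho_{k,n}^n\ge r_2^2=1/4$ and $k/n\le1/2$, so the supremum in (5.2) is at most $2$. As $T\to\infty$ we have $\omega\sim\log T$. Along any family of pairs $(n,k)$, the hull bound is therefore tight up to a constant independent of $\lambda$ if and only if $k/n$ stays bounded away from one. This locates the loss of tightness found at $k=n-1$ in [15, Section 6].

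## 6. Further discussion

When $n-k$ does not divide $n$, Theorem 3.5 gives an approximation and not a closed form. We have not optimized the constant $6$, and for small $m$ the bound $\alpha t_m$ is the better one. The examples in Theorem 3.6 have $\lambda>1$ with $\lambda^n$ bounded, so we do not know whether the order $m^{-2}$ is also attained at $|\lambda|=1$. It also remains open to identify the $O(\mu)$ term in Theorem 4.2 below the threshold of Theorem 4.1. For the matrix facts used above, including the Perron–Frobenius and Eneström–Kakeya theorems, see [6].
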